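\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Sharp Limits on Class Weighting]{Sharp Limits on Class Weighting and Impurity Asymmetry for Binary Classification Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zimmermann showed that skewing an impurity function, or reweighting a class, moves the optimal split of a node toward purity in one class. We determine how far this can be pushed before the tree stops generalizing. For data with one informative feature, polynomially many noise features and a polynomially rare class, we prove a sharp threshold, with exact constants, for every impurity function that respects class weighting and satisfies a regularity condition. Between two critical weights the greedy tree finds an asymptotically optimal split. Outside them, no pruning or relabeling of the tree beats chance. We compute the critical weights for the Gini impurity and the entropy, find the largest usable asymmetry for unweighted data, and characterize the impurity functions that tolerate every weight.
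\end{abstract}

\maketitle

\section{Introduction}

When one class is rare or costly to miss, a classification tree can be steered by weighting the points of that class, or by using an asymmetric impurity function such as those of Marcellin, Zighed and Ritschard \cite{MZR}. Zimmermann \cite{Z} showed that the first method is a special case of the second, and described the effect of both. For the impurity functions that \emph{respect class weighting}, among them the Gini impurity and the entropy, lowering the weight of the positives can only raise the precision of the optimal split. Raising the weight can only raise its negative predictive value.

These statements hold for every weight, however extreme, but they concern one split of the training data. Two obstacles prevent their extension to test performance:
\begin{itemize}
\item A criterion that prizes positive purity can use noise features to peel off the positives a few at a time.
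\item A criterion that prizes negative purity can use noise features to trim away thin slabs that happen to contain no positives.
\end{itemize}
A few such splits do no harm. We find the exact point at which they take over the whole tree.

Suppose there are $m$ positives of weight $w$, $n$ negatives of weight $1$, one informative feature and $d$ noise features, where $n/m$ and $d/m$ grow as powers of $m$. Our main result (Theorem \ref{thm:main}) compares two explicit ratios with $1$. If both are smaller, the tree finds an asymptotically optimal split. If either is larger, the whole tree is asymptotically uninformative about the class. For the Gini impurity the usable weights are, up to factors $1+o(1)$,
\[
\frac{J}{\chi_1}\cdot\frac{n}{m^2}\;<\;w\;<\;\chi_0\cdot\frac{n}{\log(d/m)}
\]
(Corollary \ref{cor:gini}). Here $\chi_0,\chi_1$ are chi-squared divergences determined by the informative feature, and the integer $J$ is the number of positives that noise can peel off at a time. We also find the largest asymmetry that unweighted data allow (Corollary \ref{cor:skew}), and the impurity functions with no critical weight (Corollary \ref{cor:safe}). Ordinary unweighted Gini trees with $d$ polynomially smaller than $n$ have their threshold where $J$ jumps from $0$ to $1$. There the critical number of positives is $2\sqrt{ed/\chi_1}$ (Theorem \ref{thm:critical}).

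The preference of CART for cuts near the ends of noise features is classical \cite{BFOS,Is}. Cattaneo, Klusowski and Tian \cite{CKT} used it to prove pointwise lower bounds for regression trees. A related fact in goodness-of-fit testing is that maximally selected chi-squared statistics are far more sensitive to extreme observations than likelihood ratio statistics \cite{BJ,JW}. Sample sizes that suffice for squared-error stumps to select relevant features appear in \cite{KABT,KT,BHS}. Tan, Klusowski and Balasubramanian \cite{TKB} proved lower bounds for greedy trees when the marginal signal is absent or weak. In our setting the signal is easy to detect, and failure is caused by the choice of criterion. Sakho, Malherbe and Scornet \cite{SMS} compare weighted and unweighted CART in the infinite-sample limit, where neither obstacle arises. We know of no published result that locates critical class weights.

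Section \ref{sec:prelim} fixes the model, and Section \ref{sec:perf} defines success and failure. Section \ref{sec:gain} rewrites impurity reduction in a convenient form. The main theorem is proved in Section \ref{sec:main} and applied in Section \ref{sec:cons}. Section \ref{sec:remarks} discusses its hypotheses.

\section{Terminology, Data Model, and Conventions}\label{sec:prelim}

As in \cite{Z}, an \emph{impurity function} is a continuous $f:[0,1]\to\mathbb R$ with $f(0)=f(1)=0$ that is $C^3$ with $f''<0$ on $(0,1)$. The \emph{prevalence} of a node is its weighted proportion of positives. A node of weight $W$ and prevalence $p$ has impurity $Wf(p)$, and the \emph{gain} of a split is the reduction in total impurity. The \emph{right} child is the one with the higher prevalence.

We use two results of Zimmermann. First, $f$ \emph{splits more positively purely} than $g$ (its optimal right child always has at least as high a prevalence) if and only if $f''/g''$ is nondecreasing \cite[Theorem 12]{Z}. Second, weighting the positives by $w$ is equivalent to replacing $f$ by
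\[
T_wf(p)=(1+(w-1)p)\,f\Big(\frac{wp}{1+(w-1)p}\Big)
\]
\cite[Theorem 26]{Z}. One says that $f$ \emph{respects class weighting} if $T_wf$ splits more positively purely than $T_{w'}f$ whenever $w\le w'$.

The features are $X_0,\dots,X_d\in[0,1]$. Negatives have the uniform distribution $Q$. Positives have a distribution $P$ with density $h(X_0)$, where $h$ is a fixed nonuniform density with $1/B\le h\le B$. Thus $X_1,\dots,X_d$ are noise. We independently draw $m$ positives, each of weight $w$, and $n$ negatives, each of weight $1$. Throughout, $m\to\infty$ and
\[
n=m^{1+r+o(1)},\qquad d=m^{1+s+o(1)}
\]
for fixed $r,s>0$. The weight $w>0$ may depend on $m$ arbitrarily. We put $\lambda=\log(d/m)$.

A \emph{half-space} is a set $\{X_i\le\tau\}$ or $\{X_i>\tau\}$. Its \emph{direction} is the coordinate $i$ together with the end of $[0,1]$ that it contains. A \emph{box with $k$ faces} is an intersection of $k$ half-spaces. The \emph{greedy tree} splits each node containing both classes by a half-space of maximal gain. This gain is positive, since one can always cut off a single point. Thresholds may lie anywhere between consecutive sample values in the node. Ties are broken by a fixed ordering of the pairs (direction of the right child, number of points in it).

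For a node, $x$ and $y$ denote the numbers of positives and negatives, and $t=\log(wx/y)$ is the log-odds. At the root this is $t_0=\log(wm/n)$. For a split, $\delta\ge q$ are the fractions of the node's positives and negatives that go right, and
\[
v=\log\frac{\delta}{q},\qquad u=\log\frac{1-q}{1-\delta}.
\]
The children thus have log-odds $t+v$ and $t-u$, with $u,v\in[0,\infty]$.

``W.h.p.'' means with probability tending to $1$. All $o(\cdot)$ and $O(\cdot)$ bounds are deterministic and uniform over the nodes and splits under discussion.

\section{Performance of a Whole Tree}\label{sec:perf}

For a half-space $H$, let $\Delta(H)$ be the gain at the root of a split that sends exactly the fractions $P(H)$ and $Q(H)$ of the two classes to one child. Let $\Delta^*=\sup_H\Delta(H)$.

\begin{definition}
The tree \emph{finds the signal} if w.h.p.\ some node $A$ with $Q(A)=1-o(1)$ is split by a half-space $H$ with $\Delta(H)=(1-o(1))\Delta^*$. The \emph{advantage} of the tree is the maximum of $P(U)-Q(U)$ over all unions $U$ of leaves. The tree \emph{collapses} if its advantage tends to $0$ in probability.
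\end{definition}

The advantage is the largest difference between true and false positive rates attainable on test data by labeling the leaves, even with knowledge of $P$ and $Q$. A collapsed tree therefore cannot be repaired by pruning, limiting depth or moving the decision threshold. Any classifier read from it with recall bounded away from $0$ has test precision asymptotic to the base rate. In contrast, a tree that finds the signal has advantage bounded away from $0$ (Remark \ref{rem:adv}).

Here is the intuition behind the thresholds. To take over the tree, a kind of spurious split must be available in roughly $m$ of the $d$ features, so it must have probability about $m/d$. A slab of width $\tau$ misses all the positives with probability about $e^{-m\tau}$, which gives $\tau\approx\lambda/m$. A slab of width $m^{-1-\beta}$ contains $j$ positives with probability about $m^{-\beta j}$, which gives $j\le s/\beta$. The relevant $\beta$ is the least one for which such a slab can compete with the signal. Most of the proof is spent showing that these estimates survive the adaptive choice of up to $m$ successive splits.

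\section{Impurity Reduction in Log-Odds Coordinates}\label{sec:gain}

\begin{definition}
The \emph{profile} of $f$ is $\mu(t)=-p(1-p)^2f''(p)$, where $p=e^t/(1+e^t)$. We call $f$ \emph{admissible} if it respects class weighting and $p(1-p)f'''(p)/f''(p)$ is bounded.
\end{definition}

\begin{lemma}\label{lem:concave}
$f$ is admissible if and only if $\log\mu$ is concave and Lipschitz.
\end{lemma}

\begin{proof}
Differentiating twice shows that $T_wf$ has profile $w\mu(t+\log w)$. Ratios of second derivatives equal ratios of profiles. So $f$ respects class weighting if and only if $\mu(t)/\mu(t+z)$ is nondecreasing in $t$ for all $z\ge0$, that is, $(\log\mu)'$ is nonincreasing. Also
\begin{equation}\label{eq:slope}
(\log\mu)'(t)=p(1-p)f'''(p)/f''(p)+1-3p,
\end{equation}
which accounts for the Lipschitz condition.
\end{proof}

From now on $f$ is a fixed admissible function, and $S\ge1$ is a Lipschitz constant for $\log\mu$. The \emph{indices} of $f$ are
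\[
\alpha=1+\lim_{t\to-\infty}(\log\mu)'(t),\qquad \alpha'=-\lim_{t\to\infty}(\log\mu)'(t).
\]
Every example shown in \cite{Z} to respect class weighting is admissible. The pair $(\alpha,\alpha')$ is $(2,2)$ for the Gini impurity, $(1,1)$ for the entropy, $(a,2)$ for $p-p^a$ with $a>1$, and $(a,1-a)$ for the cost-insensitive function $p^a(1-p)^{1-a}$.

Put $\mu_t(z)=\mu(t+z)/\mu(t)$ and
\[
R(t,v)=\int_0^v\mu_t(z)\,dz,\qquad L(t,u)=\int_0^ue^{-z}\mu_t(-z)\,dz.
\]
Write $R(t)=R(t,\infty)$ and $L(t)=L(t,\infty)$. Both are finite, since Taylor's formula gives
\begin{equation}\label{eq:tangent}
\mu(t)R(t)=f(p)+(1-p)f'(p),\qquad e^t\mu(t)L(t)=f(p)-pf'(p).
\end{equation}
For $(\delta,q)\in[0,1]^2$ define
\[
\Gamma_t(\delta,q)=\int_0^\infty(\delta-qe^z)_+\,\mu_t(z)\,dz+\int_0^\infty\big((1-q)e^{-z}-(1-\delta)\big)_+\,\mu_t(-z)\,dz.
\]
This vanishes when $\delta\le q$. We call it the \emph{score} of a split. The next lemma is a form of a standard integral representation; see \cite[Remark 17]{Z} and \cite{RW}.

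\begin{lemma}\label{lem:gain}
The gain of a split is $wx\mu(t)\Gamma_t(\delta,q)$, and
\begin{equation}\label{eq:bound}
\Gamma_t(\delta,q)\le(\delta-q)\big(R(t,v)+L(t,u)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let the node have prevalence $c$, and let its children have weights $W_l,W_r$ and prevalences $a,b$. By Taylor's formula the gain is
\[
W_r\int_c^b-f''(p)(b-p)\,dp+W_l\int_a^c-f''(p)(p-a)\,dp.
\]
In the first integral put $p/(1-p)=e^{t+z}$. Then $dp=p(1-p)\,dz$ and $W_r(b-p)=wx(1-p)(\delta-qe^z)$. In the second put $p/(1-p)=e^{t-z}$, so that $W_l(p-a)=wx(1-p)((1-q)e^{-z}-(1-\delta))$. This proves the formula. The two positive parts in $\Gamma_t$ are at most $\delta-q$ and $(\delta-q)e^{-z}$, and they vanish beyond $v$ and $u$ respectively. This proves (\ref{eq:bound}).
\end{proof}

Let $\Gamma^*(t)=\sup_H\Gamma_t(P(H),Q(H))$, so that $\Delta^*=wm\mu(t_0)\Gamma^*(t_0)$. Define $\beta\in(0,r]$ and the integer $J\ge0$ by
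\[
1/\beta=\max\{\alpha-1,\;1/r\},\qquad J=\lfloor s/\beta\rfloor.
\]

\begin{lemma}\label{lem:analytic}
\leavevmode
\begin{enumerate}
\item $R(t,v)$ is nonincreasing and $L(t,u)$ is nondecreasing in $t$. The functions $\log R(t)$ and $\log L(t)$ are Lipschitz.
\item $R(t,v)\le ve^{v/\beta}$ and $L(t,u)\le ue^{Su}$.
\item For fixed $V$, the functions $\Gamma_t$ with $t\le0$ are uniformly equicontinuous on $\{\delta\le e^Vq\}$. Those with $t\ge0$ are uniformly equicontinuous on $\{1-q\le e^V(1-\delta)\}$.
\item $\Gamma_t(P(H),Q(H))$ extends continuously to $t\in[-\infty,\infty]$, uniformly in $H$. Hence $\Gamma^*$ is continuous on $[-\infty,\infty]$. It lies between two positive constants.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $z\ge0$, concavity of $\log\mu$ makes $\mu_t(z)$ nonincreasing and $\mu_t(-z)$ nondecreasing in $t$. We have $(\log R)'=-1/R-(\log\mu)'$ and $(\log L)'=1/L-1-(\log\mu)'$, and $R,L\ge1/(S+1)$.

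(2) This follows from $-S\le(\log\mu)'\le\alpha-1\le1/\beta$.

(3) In the first case the first integral in $\Gamma_t$ runs over $z\le V$, so it is Lipschitz in $(\delta,q)$ uniformly in $t$. Moving $\delta$ and $q$ by at most $\eps$ changes the second by at most $\int_0^\infty\min\{2\eps,e^{-z}\}\mu_0(-z)\,dz$. This tends to $0$ with $\eps$ because $L(0)<\infty$. In the second case the roles of the integrals are exchanged, and the bound is $\int_0^\infty\min\{2\eps e^z,1\}\mu_0(z)\,dz$.

(4) For the pairs $(P(H),Q(H))$ both integrals run over $z\le\log B$. On $[-\log B,\log B]$ the function $\mu_t$ depends continuously on $t$ in the uniform norm, and it tends to an exponential as $t\to\pm\infty$. Positivity holds because some $H$ has $P(H)>Q(H)$.
\end{proof}

\begin{remark}\label{rem:adv}
By (\ref{eq:bound}) and parts (2) and (4), $\Delta(H)=(1-o(1))\Delta^*$ forces $|P(H)-Q(H)|$ to be bounded away from $0$. So a tree that finds the signal has advantage bounded away from $0$ w.h.p.
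\end{remark}

We can now define the two ratios that govern the tree.

\begin{definition}
Let $c=wm/(wm+n)$ be the prevalence of the root. Put
\begin{align*}
\Lambda_1&=\frac{Jw\,\big(f(c)+(1-c)f'(c)\big)}{\Delta^*}=\frac{J\,R(t_0)}{m\,\Gamma^*(t_0)},\\
\Lambda_0&=\frac{(\lambda n/m)\big(f(c)-cf'(c)\big)}{\Delta^*}=\frac{\lambda\,L(t_0)}{m\,\Gamma^*(t_0)}.
\end{align*}
\end{definition}

The two forms agree by (\ref{eq:tangent}). The next proposition shows that Zimmermann's order trades one ratio against the other.

\begin{proposition}\label{prop:mono}
Decreasing $w$, or replacing $f$ by an admissible function that splits more positively purely, can only increase $\Lambda_1$ and can only decrease $\Lambda_0$.
\end{proposition}

\begin{proof}
Either change multiplies $\mu_{t_0}$ by a positive nondecreasing function $\psi$ and does not decrease $J$. It multiplies $R(t_0)$ by the mean $\psi_1$ of $\psi$ on $(0,\infty)$ with respect to $\mu_{t_0}(z)\,dz$. It multiplies $L(t_0)$ by the mean $\psi_0$ of $\psi$ on $(-\infty,0)$ with respect to $e^z\mu_{t_0}(z)\,dz$.

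Write $\Gamma_{t_0}(\delta,q)=\int_{\mathbb R}k(z)\mu_{t_0}(z)\,dz$. The kernel $k\ge0$ is nonincreasing for $z>0$, and $e^{-z}k(z)$ is nondecreasing for $z<0$. By Chebyshev's integral inequality, the part of the integral over $z>0$ is multiplied by a number in $[\psi(0),\psi_1]$, and the part over $z<0$ by a number in $[\psi_0,\psi(0)]$. Hence $\Gamma^*(t_0)$ is multiplied by a number in $[\psi_0,\psi_1]$.
\end{proof}

In particular, the weights with $\max\{\Lambda_0,\Lambda_1\}<1$ form an interval. For large $m$ it contains the balancing weight $w=n/m$, at which $t_0=0$.

\section{The Critical Class Weights}\label{sec:main}

We use Chernoff bounds and the Vapnik--Chervonenkis (VC) inequality \cite[Theorem 12.5]{DGL}. The latter says that if a class of sets cuts out at most $N$ subsets of any $k$ points, then in an i.i.d.\ sample of size $k$ all its empirical frequencies are within $\eps$ of the true probabilities, except with probability at most $8Ne^{-k\eps^2/32}$.

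\begin{lemma}\label{lem:sample}
There is a constant $C$ such that w.h.p.\ the following hold.
\begin{enumerate}
\item Every half-space $H$ contains $m(P(H)+o(1))$ positives. Every box $A$ with at most $m+1$ faces contains $n(Q(A)+o(1))$ negatives.
\item If a half-space $H$ contains $j$ positives and $k$ negatives, then
\begin{gather*}
j\le C(mQ(H)+\log m),\qquad mQ(H)\le C(j+\log m),\\
k\le C(nQ(H)+\log m).
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Half-spaces cut out $m^{O(1)}$ subsets of $m$ points. The boxes cut out at most $(2(d+1)(n+1))^{m+1}=e^{o(n)}$ subsets of $n$ points. Apply the VC inequality.

(2) A binomial variable with mean $M$ lies in $[M/2-K,\,2M+K]$ except with probability at most $2e^{-K/3}$. Take $K$ to be a large multiple of $\log m$, and apply this to the $m^{O(1)}$ half-spaces with $nQ(H)$ an integer. Then use monotonicity and $Q/B\le P\le BQ$.
\end{proof}

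We work on this event from now on. Call a node \emph{representative} if, for every half-space $H$, the fractions of its positives and negatives lying in $H$ are $P(H)+o(1)$ and $Q(H)+o(1)$.

\begin{lemma}\label{lem:rep}
A representative node has a split of score at least $\Gamma^*(t)-o(1)$. Fix $V$, and consider a split of this node whose right child is cut out by $H$. If $t\le0$ and $v\le V$, or if $t\ge0$ and $u\le V$, then its score is $\Gamma_t(P(H),Q(H))+o(1)$.
\end{lemma}

\begin{proof}
Truncating both integrals in $\Gamma_t$ at $\log B$ gives a lower bound for $\Gamma_t$ that is Lipschitz uniformly in $t$ and exact at the pairs $(P(H),Q(H))$. This proves the first statement. The second is Lemma \ref{lem:analytic}(3), applied with $\max\{V,\log B\}$.
\end{proof}

The next lemma deals with heavy positives. A \emph{trim} is a split whose left child contains no positives.

\begin{lemma}\label{lem:full}
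Suppose $t_0\ge0$ and fix $\eta>0$. Call a node \emph{full} if it has at most $m$ faces and contains all the positives and at least $\eta n$ negatives. Full nodes are representative. There is a constant $V$ such that every split of a full node with $u>V$ either has score $o(1)$ or is a trim of score $(1-q)L(t)+o(1)$.
\end{lemma}

\begin{proof}
Each face of a full node $A$ cuts off a half-space without positives, which has measure $O(\log m/m)$ by Lemma \ref{lem:sample}(2). Hence $Q(H\mid A)=Q(H)+o(1)$ for all $H$, and $A$ is representative by Lemma \ref{lem:sample}(1).

If the left child of a split has $j$ positives, then Lemma \ref{lem:sample}(2) gives $1-q\le C'(j+\log m)/m$, where $C'$ depends on $\eta$. Take $e^V=2C'$. If $u>V$, then $j/m\le(1-q)/(2C')$, and so $1-q\le2C'\log m/m$. Note that $t\ge t_0\ge0$. If $j\ge1$, then $e^u\le2C'\log m$, and by (\ref{eq:bound}) the score is at most $(1-q)(R(0)+ue^{Su})=o(1)$. If $j=0$, the second integral in $\Gamma_t$ equals $(1-q)L(t)$, and the first is at most $(1-q)R(0)=o(1)$.
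\end{proof}

For light positives we must show that peeling does not bias the positives that remain. We do this by comparing the greedy path with a path that sees only part of the data. A different coupling of the greedy path is used in \cite{TKB}.

\begin{lemma}\label{lem:peel}
Fix $\xi,\eta\in(0,1/4)$ and let $e^V=B/(\xi\eta)$. W.h.p.\ the following holds. Suppose a node $A$ of the greedy tree is reached from the root through left children, by splits that have $v>V$ and are made at nodes with at least $\xi m$ positives. Then $A$ has at least $(1-\eta)n$ negatives. If $A$ has at least $\xi m$ positives, it is representative.
\end{lemma}

\begin{proof}
Each of these splits removes some number $j\ge1$ of positives and at most $e^{-V}jy/x\le(\eta/B)jn/m$ negatives. So $A$ has at most $m$ faces and at least $(1-\eta)n$ negatives, and $Q(A)\ge1/2$.

We claim that every face of $A$ is within $o(1)$ of the boundary of the cube. By symmetry, consider a face $\{X_i>l\}$. Replace the constraints on $X_i$ in $A$ by $X_i\le l$ to obtain a box $A'$, which has $Q(A')\ge l/2$. Every sample point of $A'$ was removed by a split whose right child lies at the lower end of coordinate $i$. Taking $l$ to be the largest threshold of such a split, these splits removed at most $m(Bl+o(1))$ positives, and hence at most $n(\eta l+o(1))$ negatives. By Lemma \ref{lem:sample}(1), $l/2\le\eta l+o(1)$. So $l<\zeta$ for a deterministic $\zeta=o(1)$, as claimed. It follows that the fraction of the negatives of $A$ in any half-space $H$ is $Q(H\mid A)+o(1)=Q(H)+o(1)$.

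For the positives, reveal which coordinate values of which sample points fall outside $[\zeta,1-\zeta]$, and reveal those values. Call a split of positive gain \emph{peripheral} if all points of its right child are at distance less than $\zeta$ from the end of the axis on their side. Start with the whole sample, repeatedly make the best peripheral split with the same tie-breaking order, and keep the left child. This gives at most $m+1$ sets of sample points, all determined by what was revealed. By the claim, the splits leading to $A$ were peripheral, so the sample in $A$ is one of these sets.

Conditionally on what was revealed, the other values are independent, with their original distributions restricted to $[\zeta,1-\zeta]$. In each coordinate only $o(m)$ positives have a revealed value. For each coordinate, and each of the sets having at least $\xi m$ positives, apply the VC inequality for half-lines to the unrevealed values of its positives, with $\eps=m^{-1/4}$. There are $m^{O(1)}$ such pairs. So w.h.p.\ every such set has a fraction $P(H)+o(1)$ of its positives in every half-space $H$.
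\end{proof}

\begin{lemma}\label{lem:collapse}
Suppose $t_0\to-\infty$. Suppose there are constants $c_0,\eps>0$ such that for each fixed $\xi>0$, w.h.p., every node with $t\le t_0$, $x\ge1$ and $y\ge(1-\eps)n$ has
\begin{enumerate}
\item a split of score at least $c_0m/x$, and
\item a split of score at least $(1+\eps)\Gamma^*(-\infty)$ if $x\ge\xi m$.
\end{enumerate}
Then the tree collapses.
\end{lemma}

\begin{proof}
Fix $0<\eta<\min\{\eps/2,1/4\}$, let $\xi$ be small, and take $V$ from Lemma \ref{lem:peel}. Follow left children from the root, so that $t\le t_0$ throughout.

Suppose $x\ge\xi m$ and all earlier splits had $v>V$. The node is then representative, so its splits with $v\le V$ have score at most $\Gamma^*(-\infty)+o(1)$. By (2), the chosen split has $v>V$ as well. We therefore arrive at a node with $x<\xi m$ and $y\ge(1-\eta)n$.

Let $\theta=\min\{\beta/2,1\}$. As long as $x\ge1$ and $y\ge(1-\eps)n$, hypothesis (1) and (\ref{eq:bound}) show that the chosen split satisfies
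\[
c_0m/x\le ve^{v/\beta}+L(0).
\]
Hence $e^{-v}\le C'(x/m)^\theta$, with $C'$ independent of $\xi$. If the split removes $j$ positives, it removes a fraction
\[
q=\frac jx\,e^{-v}\le C'm^{-\theta}\int_{x-j}^xz^{\theta-1}\,dz
\]
of the remaining negatives. These fractions sum to at most $C'\xi^\theta/\theta$, which is below $\eta$ for small $\xi$. So $y\ge(1-2\eta)n$ persists until no positives remain.

We have reached a leaf of depth at most $m$ whose complement has $Q$-measure at most $2\eta+o(1)$. The advantage is therefore at most $2B\eta+o(1)$, and $\eta$ is arbitrary.
\end{proof}

\begin{theorem}\label{thm:main}
Let $f$ be admissible, and let $\Lambda=\max\{\Lambda_0,\Lambda_1\}$.
\begin{enumerate}
\item If $\limsup\Lambda<1$, the greedy tree finds the signal.
\item If $\liminf\Lambda>1$ and $s/\beta$ is not an integer, the greedy tree collapses.
\end{enumerate}
If $s/\beta$ is an integer, then (2) holds with $J-1$ in place of $J$ in $\Lambda_1$.
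\end{theorem}

\begin{proof}
Passing to two subsequences, we may assume that $t_0\ge0$ for all $m$ or that $t_0\le0$ for all $m$. By Lemma \ref{lem:analytic}, $\Lambda_1\to0$ in the first case and $\Lambda_0\to0$ in the second. This leaves four cases, in each of which $\eps>0$ is a sufficiently small constant.

\medskip
\emph{Case 1: $t_0\ge0$ and $\Lambda_0\le1-\eps$.} Let $k_0=\lceil(1+\eps/2)\lambda n/m\rceil$. Call a direction \emph{long} if its first $k_0$ sample points are all negative. A noise direction is long with probability at most
\[
(1+m/n)^{-k_0}=(m/d)^{1+\eps/2-o(1)}.
\]
By Markov's inequality, w.h.p.\ there are $o(m/\log m)$ long directions.

Consider a node $A$ reached from the root by trimming half-spaces in long directions only. It has $o(m/\log m)$ faces, each cutting off measure $O(\log m/m)$. So $Q(A)=1-o(1)$, $y=(1-o(1))n$ and $t=t_0+o(1)$, and $A$ is full with $\eta=1/2$.

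A trim of $A$ in any other direction removes fewer than $k_0$ negatives. Its score is at most
\[
(1+\eps/2+o(1))\,\lambda L(t_0)/m+o(1)\le(1-\eps/2+o(1))\,\Gamma^*(t_0),
\]
whereas the chosen split has score at least $\Gamma^*(t_0)-o(1)$. By Lemma \ref{lem:full}, the chosen split is a trim in a long direction or has $u\le V$. Since the tree is finite, the second alternative eventually occurs. Lemmas \ref{lem:rep} and \ref{lem:analytic}(4) then give $\Delta(H)=(1-o(1))\Delta^*$ for that split.

\medskip
\emph{Case 2: $t_0\ge0$ and $\Lambda_0\ge1+\eps$.} Here $L(t_0)\to\infty$, so $t_0\to\infty$ and $\Gamma^*(t)=\Gamma^*(\infty)+o(1)$ for $t\ge t_0$. Put $\tau=(1-\eps/4)\lambda/m$. Let $I$ be the set of noise coordinates in which no positive lies in $[0,\tau]$. W.h.p.
\[
|I|\ge\tfrac12d(1-\tau)^m=m^{1+s\eps/4+o(1)}.
\]
Given the positives, a negative lies in $[0,\tau]$ in a binomial number of these coordinates, with mean $\tau|I|\ge m^{s\eps/4+o(1)}$. So w.h.p.\ every negative does so in at least $(1-o(1))\tau|I|$ of them.

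Fix $\eta\in(0,1)$. Averaging over $I$ shows that every full node has a trim with $1-q\ge(1-o(1))\tau$. Its score is at least
\[
(1-o(1))\tau L(t)\ge(1-o(1))\tau L(t_0)\ge(1+\eps/2-o(1))\Gamma^*(\infty).
\]
By Lemmas \ref{lem:rep} and \ref{lem:full}, the chosen split is therefore a trim with $1-q\ge\tau/2$. After $O(1/\tau)=o(m)$ trims we reach a node $A$ with fewer than $\eta n$ negatives, so $Q(A)\le\eta+o(1)$. All the left children along the way are leaves.

Let $E$ be the union of $A$ and the half-spaces trimmed along $X_0$. Then $Q(E)\le\eta+o(1)$. The leaf of a point outside $E$ is determined by the first trimmed noise half-space that contains it. So every union $U$ of leaves agrees outside $E$ with a set $U'$ that depends only on the noise coordinates. Since $P(U')=Q(U')$,
\[
P(U)-Q(U)\le P(E)+Q(E)\le(B+1)\eta+o(1).
\]
As $\eta$ is arbitrary, the tree collapses.

\medskip
\emph{Case 3: $t_0\le0$ and $\Lambda_1\le1-\eps$.} Since $J+1>s/\beta$, we may assume $(J+1)(\beta-2\eps)\ge s+2\eps$. Put $\tau=m^{-1-\beta+2\eps}$. A \emph{tip} is a half-space of $Q$-measure $\tau$. By Lemma \ref{lem:sample}(2), every tip has $O(\log m)$ positives. Call a tip \emph{crowded} if it has more than $J$ of them. This has probability at most $(Bm\tau)^{J+1}$, so w.h.p.\ at most $m^{1-\eps}$ tips are crowded. Together they have $o(m)$ positives and measure $o(1)$.

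Let $Z_i$ be the union of the crowded tips along coordinates other than $i$. This set is determined by the positives. For a half-space $H$ along coordinate $i$ we have $Q(H\setminus Z_i)=(1-o(1))Q(H)$, because $Q$ is a product measure. Also $n\tau\ge m^{2\eps-o(1)}$, because $\beta\le r$. Chernoff bounds for $Q(H)=\tau,2\tau,4\tau,\dots$ show that w.h.p.
\begin{equation}\label{eq:survive}
H\setminus Z_i\text{ contains at least }nQ(H)/3\text{ negatives whenever }Q(H)\ge\tau.
\end{equation}

A \emph{peel} is a split with $v>(\beta-\eps)\log m$ whose right child is cut out by a half-space inside a crowded tip. Let $A$ be reached from the root through the left children of peels. It contains everything outside the crowded tips. So $Q(A)=1-o(1)$, $x=(1-o(1))m$, $y=(1-o(1))n$ and $t=t_0+o(1)$, and $A$ is representative.

Each of these peels had $\delta=O(\log m/m)$, and so $q=\delta e^{-v}\le\tau m^{-\eps+o(1)}$. Each removed a positive, so there were $O(\log m)$ of them along any one coordinate, and these removed $o(n\tau)$ negatives. By (\ref{eq:survive}), a split of $A$ with right child $A\cap H$ therefore has
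\begin{equation}\label{eq:q}
q\ge Q(H)/4\quad\text{whenever }Q(H)\ge\tau.
\end{equation}

Consider the chosen split of $A$, whose score is at least $\Gamma^*(t_0)-o(1)$. If $Q(H)\ge\log m/m$, then $\delta=O(Q(H))$ by Lemma \ref{lem:sample}(2). So $v=O(1)$ by (\ref{eq:q}), and the tree has found the signal by Lemma \ref{lem:rep}.

Otherwise $\delta=O(\log m/m)$. The score is at most $\delta(ve^{v/\beta}+L(0))$, which forces $v>(\beta-\eps)\log m$. Hence $q=o(\tau)$, and by (\ref{eq:q}) $H$ lies inside a tip. If that tip were not crowded, the score would be at most
\begin{equation}\label{eq:uncrowded}
(J/x)\big(R(t)+L(0)\big)\le(1-\eps+o(1))\Gamma^*(t_0),
\end{equation}
which is too small. So the split is another peel. Since the tree is finite, it finds the signal.

\medskip
\emph{Case 4: $t_0\le0$ and $\Lambda_1\ge1+\eps$.} Replace $J$ by $J-1$ if $s/\beta$ is an integer. Then $1\le J<s/\beta$, and we may assume $(\beta+\eps)J<s$. Since $R(t_0)\to\infty$, we have $t_0\to-\infty$. We verify the hypotheses of Lemma \ref{lem:collapse}.

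Put $\tau=m^{-1-\beta-\eps}$. Call a noise coordinate \emph{sparse} if at most $2n\tau$ negatives lie in $[0,\tau]$. This has probability at least $1/2$. Fix $\xi>0$ and a set of at least $\xi m$ positives. With probability at least $m^{-(\beta+\eps)J-o(1)}$, a given noise coordinate is sparse and has $J$ members of the set in $[0,\tau]$. The probability that no coordinate does so is at most
\[
\exp\big(-m^{1+s-(\beta+\eps)J-o(1)}\big)=o(2^{-m}).
\]
So w.h.p.\ all such sets have such a coordinate. Likewise, as $e^{-d\tau/2}=o(1/m)$, w.h.p.\ each positive lies in $[0,\tau]$ in some sparse coordinate.

Thus a node with $t\le t_0$, $x\ge1$ and $y\ge n/2$ has a split with $q\le4\tau$ and $\delta\ge1/x$, and we can have $\delta\ge J/x$ if $x\ge\xi m$. If $\beta=r$, then $2n\tau<1$ and so $q=0$; in this case put $v_1=\infty$. If $\beta<r$, put $v_1=(\beta+\eps/2)\log m$. Either way $qe^z=o(\delta)$ for $z<v_1$, so the score is at least $(1-o(1))\,\delta R(t_0,v_1)$. Both hypotheses of Lemma \ref{lem:collapse}, with $\eps/2$ in place of $\eps$, will follow from
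\begin{equation}\label{eq:R}
R(t_0,v_1)\ge(1+\eps-o(1))\,m\,\Gamma^*(t_0)/J.
\end{equation}

If $\beta=r$, this is the assumption on $\Lambda_1$. Suppose $\beta<r$, so that $1/\beta=\alpha-1$. If $t_0\ge-(\beta+\eps/4)\log m$, then $t_0+v_1\ge(\eps/4)\log m$. Since $\int_0^\infty\mu<\infty$, this gives $R(t_0,v_1)=(1-o(1))R(t_0)$, and (\ref{eq:R}) follows. If instead $t_0<-(\beta+\eps/4)\log m$, then $(\log\mu)'=1/\beta-o(1)$ on $[t_0,\,t_0+(\beta+\eps/8)\log m]$. Hence $R(t_0,v_1)\ge m^{1+\eps/(8\beta)-o(1)}$, which again implies (\ref{eq:R}).
\end{proof}

\section{Consequences for Particular Impurity Functions}\label{sec:cons}

With suprema over half-spaces satisfying $0<Q(H)<1$, put
\[
\chi_1=\sup_H\frac{(P(H)-Q(H))^2}{Q(H)(1-Q(H))},\qquad \chi_0=\sup_H\frac{(P(H)-Q(H))^2}{P(H)(1-P(H))}.
\]

\begin{corollary}\label{cor:gini}
Let $f$ be the Gini impurity. Suppose $s/\min\{1,r\}$ is not an integer, let $J$ be its integer part, and put
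\[
w_-=\frac{Jn}{\chi_1m^2},\qquad w_+=\frac{\chi_0n}{\log(d/m)}.
\]
Fix $\eps\in(0,1)$. The tree finds the signal if $(1+\eps)w_-\le w\le(1-\eps)w_+$. It collapses if $w\le(1-\eps)w_-$ or $w\ge(1+\eps)w_+$.
\end{corollary}

\begin{proof}
For $f(p)=2p(1-p)$ we have $\mu=4p(1-p)^2$, so (\ref{eq:tangent}) gives $R(t)=(1+e^{-t})/2$ and $L(t)=(1+e^t)/2$. In the notation of Lemma \ref{lem:gain} the gain is $2W_lW_r(b-a)^2/(W_l+W_r)$. At a node of prevalence $p$ this gives
\begin{equation}\label{eq:gini}
\Gamma_t(\delta,q)=\frac{(\delta-q)^2}{2\omega(1-\omega)},\qquad\omega=p\delta+(1-p)q.
\end{equation}
Hence $\Gamma^*(-\infty)=\chi_1/2$ and $\Gamma^*(\infty)=\chi_0/2$. So $\Lambda_1=(1+o(1))w_-/w$ when $t_0\to-\infty$, and $\Lambda_0=(1+o(1))w/w_+$ when $t_0\to\infty$. Evaluate these at the stated endpoints, and apply Proposition \ref{prop:mono} and Theorem \ref{thm:main}.
\end{proof}

\begin{remark}
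The asymmetric impurity function of \cite{MZR} with maximizer $p^*$ is equivalent to the Gini impurity with $w=(1/p^*-1)^2$ \cite[Remark 29]{Z}. Placing the maximizer at the sample prevalence $m/(m+n)$ thus means $w=(n/m)^2$. This choice collapses as soon as $m\le(1-\eps)\sqrt{n\log(d/m)/\chi_0}$.
\end{remark}

\begin{remark}
The entropy has an exponentially wider range. Here $\mu=1-p$, $R(t)\sim-t$ as $t\to-\infty$, and $L(t)\sim t$ as $t\to\infty$. The limits $K_1=\Gamma^*(-\infty)$ and $K_0=\Gamma^*(\infty)$ are the suprema of the binary relative entropies $\mathrm{kl}(P(H)\|Q(H))$ and $\mathrm{kl}(Q(H)\|P(H))$. So the upper critical weight has $\log w_+\sim K_0m/\log(d/m)$. If $s/r>1$ is not an integer, the lower one has $\log w_-\sim-K_1m/\lfloor s/r\rfloor$.
\end{remark}

The functions $p-p^\alpha$ split more and more positively purely as $\alpha$ grows. The next corollary says where this, and any other way of raising the index, has to stop.

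\begin{corollary}\label{cor:skew}
Let $f$ be admissible and $w=1$. The tree finds the signal if $\alpha<1+1/\min\{r,s\}$, and it collapses if $\alpha>1+1/\min\{r,s\}$.
\end{corollary}

\begin{proof}
We have $t_0=-(r+o(1))\log m$, so $\Lambda_0\to0$. Since $\log\mu(t)=(\alpha-1)t+o(|t|)$ as $t\to-\infty$, we get $R(t_0)=m^{r(\alpha-1)_++o(1)}$. If $\alpha-1<1/r$, then $\Lambda_1\to0$. If $1/r\le\alpha-1<1/s$, then $J=0$. If $\alpha-1$ exceeds both $1/r$ and $1/s$, then $s/\beta>1$ and $R(t_0)/m\to\infty$.
\end{proof}

For $f\in C^4$, Zimmermann \cite[Theorem 33]{Z} proved that $f$ respects class weighting exactly when
\[
G(p)=p(p-1)\Big(\frac{f'''}{f''}\Big)'(p)+(2p-1)\frac{f'''}{f''}(p)+3
\]
is nonnegative. For symmetric $f$, the integral of the same function decides whether weighting can ruin the tree.

\begin{corollary}\label{cor:safe}
An admissible $f$ finds the signal for all $r,s$ and all choices of weights if and only if $\alpha<1$ and $\alpha'<1$. If $f$ is also symmetric and $C^4$, this is equivalent to $\int_0^1G(p)\,dp<1$.
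\end{corollary}

\begin{proof}
By monotone convergence,
\[
\sup_tR(t)=\int_0^\infty e^{(\alpha-1)z}\,dz,\qquad\sup_tL(t)=\int_0^\infty e^{(\alpha'-1)z}\,dz.
\]
If both are finite, then $\Lambda\to0$ uniformly in $w$. Otherwise take $s/\beta>1$ not an integer, and choose $w$ so extreme that $\Lambda\ge2$. For the second statement, the derivative in $p$ of the right side of (\ref{eq:slope}) is $-G$, so $\int_0^1G=\alpha+\alpha'-1$. Symmetry of $f$ gives $\mu(-t)=e^t\mu(t)$, and hence $\alpha=\alpha'$.
\end{proof}

The entropy, with $G\equiv1$, lies exactly on the boundary. Cost-insensitive functions tolerate every weight, but they are not the only ones that do: the impurity function with $f''=-(p(1-p))^{-5/4}$ has $G\equiv1/2$.

We finish with the unweighted Gini impurity. When $r=1$ and $s>1$ is not an integer, Corollary \ref{cor:gini} gives the critical sample size $m\sim\sqrt{\lfloor s\rfloor n/\chi_1}$. When $r>1$ the transition occurs at $s=1$, where Theorem \ref{thm:main} gives no constant. Its proof can be refined to give one.

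\begin{theorem}\label{thm:critical}
Let $f$ be the Gini impurity, $w=1$ and $r>1$, and suppose $m/\sqrt d\to\kappa\in(0,\infty)$. The tree collapses if $\kappa<2\sqrt{e/\chi_1}$, and it finds the signal if $\kappa>2\sqrt{e/\chi_1}$.
\end{theorem}

\begin{proof}
Here $s=\beta=J=1$ and $t_0\to-\infty$. Define the \emph{clearance} of a positive as $2d$ times the least distance from one of its noise coordinates to $\{0,1\}$. Clearances are independent and exceed $z\le d$ with probability $(1-z/d)^d$. So w.h.p.\ their sum is at most $2m$, and the fraction exceeding $z$ is $e^{-z}+o(1)$ uniformly in $z$.

Suppose first that $2e/\kappa^2>\chi_1/2$, and fix a small $\eps>0$. Since $n/d=m^{r-1+o(1)}$, Chernoff bounds show that w.h.p.\ every half-space with $Q(H)\ge\eps/(2d)$ contains $(1+o(1))nQ(H)$ sample points. Consider a node with $x=\sigma m\ge1$ and $y\ge(1-\eps)n$. It has a positive of clearance at most $z$, where we may always take $z=2/\sigma$, and may take $z=\log(1/\sigma)+\eps$ if $\sigma\ge\xi$. Cut that positive off with a half-space of measure $z/(2d)$. Then $\delta\ge1/x$, $q=o(\delta)$ and $\omega\le(1+o(1))z/(2d(1-\eps))$. By (\ref{eq:gini}) the score is at least
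\[
\frac{1-\eps-o(1)}{\kappa^2\sigma^2z}.
\]
The first choice of $z$ gives hypothesis (1) of Lemma \ref{lem:collapse}. Since $\sigma^2\log(1/\sigma)\le1/(2e)$, the second gives hypothesis (2) when $\eps$ is small. So the tree collapses.

Now suppose that $2e/\kappa^2<\chi_1/2$. We follow Case 3 of Theorem \ref{thm:main} with $\eps=1/6$, declaring more tips crowded. Besides those with two or more positives, we include the two tips of $X_0$ and every noise tip with a positive within $1/(4d)$ of its end. W.h.p.\ at most $m\log m$ tips are crowded. Their union still has measure $o(1)$ and is determined by the positives, so (\ref{eq:survive}) holds. By the same argument, in every uncrowded tip the outermost slab of width $1/(4d)$ contains $(1-o(1))n/(4d)$ negatives that lie in no crowded tip.

All but $o(m)$ of the positives in crowded tips have clearance at most $1/2$. So a node $A$ reached by peels has $x\ge(e^{-1/2}-o(1))m$, $Q(A)=1-o(1)$ and $y=(1-o(1))n$. It is representative by Lemma \ref{lem:peel}, since peels have $v\to\infty$. Because $t\le t_0\to-\infty$, Lemma \ref{lem:analytic}(4) gives $\Gamma_t(P(H),Q(H))=\Gamma_{t_0}(P(H),Q(H))+o(1)$.

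The rest of Case 3 now applies unchanged, except for the bound (\ref{eq:uncrowded}) on a split inside an uncrowded tip. Such a split has $\delta=1/x$, and its right child contains the negatives just counted. So $(1-o(1))/(4d)\le\omega=o(1)$, and by (\ref{eq:gini}) its score is at most
\[
(1+o(1))\frac{2d}{x^2}\le\frac{2e}{\kappa^2}+o(1).
\]
This is below $\Gamma^*(-\infty)=\chi_1/2$ by a constant, which is all that Case 3 requires.
\end{proof}

\section{Some Remarks on the Hypotheses}\label{sec:remarks}

Respecting class weighting has two roles here. Through Proposition \ref{prop:mono} it makes the usable weights an interval. Through Lemma \ref{lem:analytic}(1) it makes failure self-sustaining: each peel lowers the log-odds, which can only increase $R$, and each trim raises the log-odds, which can only increase $L$. The property that makes weighting predictable at one node is thus also what carries the failure down the tree. The bound on $p(1-p)f'''/f''$ keeps the indices finite, and the bounds on $h$ ensure that the best population split is not itself a nearly pure one.

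The tie-breaking rule is used only in Lemma \ref{lem:peel}, where it prevents the choice among equally good splits from depending on the unrevealed values. The results for $w\ge n/m$ hold however ties are broken.

Our results have three limits. Apart from Theorem \ref{thm:critical}, we have not determined the constant in the lower critical weight when $s/\beta$ is an integer. We assume that $m$, $n$ and $d$ are polynomially related. Finally, collapse covers every pruning and stopping rule, but not methods that change the candidate splits, such as minimum leaf sizes or feature subsampling.

\end{document}
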